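# Switching cost aware rounding: lower bounds for linear programming formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** Switching cost aware rounding replaces a relaxed control with $M$ modes on $N$ equidistant intervals by a cheapest binary control whose integral deviation is at most $\theta$ mesh sizes. The shortest path approach of Bestehorn, Hansknecht, Kirches and Manns yields a linear program for this task with at most $NM^2q^{M-1}$ inequalities, where $q=\lfloor2\theta\rfloor+1$. We prove, without complexity assumptions, that no linear program with cost-independent constraints improves the base $q$ or the linear growth in $N$. Let $\varepsilon>0$ and $\theta\ge1$, let $M$ be large in terms of $\varepsilon$, and let $N$ exceed a polynomial in $M$ and $q$ that depends on $\varepsilon$. For an explicit relaxed control, every such program that is exact for the number of switches plus arbitrary linear costs has at least $Nq^{(1-\varepsilon)M}$ inequalities. Every such program with at most $q^{(1-\varepsilon)M}$ inequalities has an integrality gap exponential in $M$ for some time-dependent $0/1$ costs. We also show that long minimum down times on some of the modes can force $\Omega(N^{(M-7)/3})$ inequalities for $\theta=1$ and fixed $M\ge11$.

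**Keywords** Optimal control · Switching costs · Extended formulations · Integrality gaps

**Mathematics Subject Classification** 90C11 · 90C05 · 90C60 · 49M25

## 1 Introduction

We study the rounding problem

$$
\min_{\omega\in\{0,1\}^{N\times M}}\ \sum_{t=1}^{N-1}\beta_ts_t(\omega)+\sum_{t=1}^N\sum_{p=1}^Mc_{t,p}\,\omega_{t,p}\tag{SCARP}
$$

subject to

$$
\sum_{p=1}^M\omega_{t,p}=1\quad\text{for all }t\in[N],\tag{SOS-1}
$$

$$
\Big|\sum_{u=1}^t(\omega_{u,p}-\alpha_{u,p})\Big|\le\theta\quad\text{for all }t\in[N],\ p\in[M].\tag{Slack}
$$

Here $\alpha\in[0,1]^{N\times M}$ is a relaxed control on an equidistant grid, so its rows sum to one. The switch indicator $s_t(\omega)$ is $1$ if the rows $\omega_t$ and $\omega_{t+1}$ differ, and $0$ otherwise. The problem arises when the solution of a convexified mixed-integer optimal control problem is rounded, and $\theta\ge1$ bounds the rounding error.

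Bestehorn, Hansknecht, Kirches and Manns [2] solve (SCARP), for a larger class of costs, by a shortest path search in a directed acyclic graph of size $O(N(2\theta+3)^{2M})$. The improved estimate reported in [3] is linear in $N$ and of order $\sqrt M(2\lceil\theta\rceil+1)^M$ in $M$. The graph depends only on $\alpha$ and $\theta$. Its flow polytope is therefore one linear program (LP) that solves (SCARP) for all costs. The natural integer program is far smaller, but performs poorly in [2]. One may hope for something in between, such as a coarser graph or a compact formulation with a good bound.

Earlier work does not determine how much can be gained. Bestehorn and Kirches [4] prove NP-hardness for sequence-dependent switching costs. Buchheim [5] gives small extended formulations for several switching constraints and excludes them for others unless P = NP. Unconditional bounds that are exponential in a width parameter are known for correlation polytopes [1] and for sets obtained by counting arguments [8]. See also [17] for recent exponential bounds on approximate formulations of other problems. These results do not identify the base of the exponential for (SCARP).

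### 1.1 Contribution

Let $q=\lfloor2\theta\rfloor+1$. The graph of [2] gives an exact LP with at most $NM^2q^{M-1}$ inequalities. We compare it with all LPs whose constraints do not depend on the costs. In the first two results, $M\ge M_0(\varepsilon)$, and $N$ exceeds a polynomial in $M$ and $q$ that depends on $\varepsilon$.

1. An LP that is exact for unit switching costs and arbitrary $c$ needs $Nq^{(1-\varepsilon)M}$ inequalities (Theorem 9).
2. An LP with at most $q^{(1-\varepsilon)M}$ inequalities underestimates the optimal value by a factor of at least $q^{\varepsilon^2M/500}$ for some $\beta$ and $c$ with entries in $\{0,1\}$ (Theorem 11).
3. In [2, Remark 15], minimum dwell times are said to leave the complexity unchanged. For mode-specific down times that grow with $N$, no cost-independent graph or LP achieves this once $M\ge11$ (Theorem 15).

The first two results hold for one explicit relaxed control, which cycles through the modes. For integers $\theta\ge2$ they also hold for the constant control $1/M$, with base $2\theta-1$ (Corollary 14).

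The main step is to use the integral deviation as a memory of nearly $q^M$ states, which can be read repeatedly without being changed. Grouping digits to avoid a loss in the base is familiar from conditional lower bounds [13]. The step from memory to LP size adapts known methods. Lemma 10 extends the induction of Kaibel and Weltge [11] for the matrix of Fiorini et al. [9] to large alphabets. Proposition 12 applies the lifting method of [6, 10, 12] to the cliques and colorings of Razborov [14]. As in the lifting theorems for proofs and circuits in [7], the constant in the exponent has to be kept close to one. We prove both statements in full.

### 1.2 Structure of the remainder

Section 2 defines linear relaxations and gives the upper bound. Section 3 constructs the memory. Section 4 contains the lower bounds, Section 5 treats down times, and Section 6 concludes.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $e_p$ for the $p$-th unit vector. Throughout, $r=\lfloor2\theta\rfloor\ge2$ and $q=r+1$. The feasible set of (SCARP) is $\mathcal F(\alpha,\theta)$. A *rectangle* in a matrix is the product of a set of rows and a set of columns. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The support of each such summand is a rectangle.

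## 2 Linear relaxations of (SCARP)

### 2.1 Relaxations and the shortest path formulation

**Definition 1** (Linear relaxation) Let $\mathcal F$ be a nonempty set of binary controls. A *relaxation* of $\mathcal F$ of *size* $\rho$ is a polyhedron $R$ in variables $(\omega,s,v)$, described by $\rho$ inequalities and any number of equations, such that for every $\omega\in\mathcal F$ there is a $v$ with $(\omega,s(\omega),v)\in R$.

We write $\mathrm{LP}_R(\beta,c)$ and $\mathrm{OPT}(\beta,c)$ for the infima of the objective of (SCARP) over $R$ and over $\mathcal F$. The relaxation is *exact* if they agree for $\beta=(1,\dots,1)$ and all $c\in\mathbb R^{N\times M}$.

The coefficients and the number of auxiliary variables $v$ are unrestricted. Models with switch-on variables, transition variables, or a single variable for the number of switches are covered, since $s$ can be linked to them by equations.

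The definition also covers any acyclic graph whose source–sink paths represent exactly the controls in $\mathcal F$, with $(\omega,s)$ additive along arcs. Its unit flow polytope is an exact relaxation with one inequality per arc. Our lower bounds thus apply to the number of arcs of such graphs.

**Proposition 2** (cf. [2]) *For $M\ge2$, every nonempty set $\mathcal F(\alpha,\theta)$ has a relaxation $R$ of size at most $NM^2q^{M-1}$ with $\mathrm{LP}_R=\mathrm{OPT}$ for all costs.*

*Proof* Use one vertex for each combination of a time $t$, a label $\sum_{u\le t}\omega_u$ that satisfies (Slack), and a last active mode. Add a source and a sink. Each entry of a label has at most $q$ possible values, and the entries sum to $t$. Hence each layer has at most $Mq^{M-1}$ vertices. Each vertex has at most $M$ outgoing arcs, and only one in the last layer. Take the unit flow polytope of this graph. □

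**Lemma 3** (Yannakakis [15]) *Let $R$ be a relaxation of $\mathcal F$ of size $\rho$. Let $(g_y)_y$ be affine functions of $(\omega,s)$ that are nonnegative on $R$. Then the matrix $(g_y(\omega,s(\omega)))_{\omega\in\mathcal F,\,y}$ has nonnegative rank at most $\rho+1$.*

*Proof* By Farkas' lemma, $g_y$ agrees on $R$ with a nonnegative combination of the constant $1$ and the $\rho$ slacks. Evaluate this identity at one fixed lift of each $\omega$. □

### 2.2 Programs and runs

We use the costs to single out controls with a prescribed structure.

**Definition 4** (Program) A *program* is a sequence of nonempty sets $A_1,\dots,A_N\subseteq[M]$ of allowed modes. Let $\mathcal T$ be the set of $t$ for which both $A_t$ and $A_{t+1}$ have more than one element. The *penalty* of the program is

$$
\Pi(\omega)=o(\omega)+\sum_{t\in\mathcal T}s_t(\omega),\qquad o(\omega)=\sum_{t=1}^N\sum_{p\notin A_t}\omega_{t,p}.
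$$

A *run* is a control $\omega\in\mathcal F$ with $\Pi(\omega)=0$.

The penalty has time-dependent switching costs. For exact relaxations, unit switching costs suffice.

**Lemma 5** *Let $R$ be an exact relaxation of $\mathcal F$ of size $\rho$, and fix a program. Let $(g_y)_y$ be affine functions of $\omega$ that are nonnegative on all runs. Then the matrix $(g_y(\omega))$, with $\omega$ ranging over the runs, has nonnegative rank at most $\rho+1$.*

*Proof* If $t\notin\mathcal T$, then one of $A_t,A_{t+1}$ is a singleton $\{p\}$. On controls with $o(\omega)=0$, the indicator $s_t$ then equals $1-\omega_{t+1,p}$ or $1-\omega_{t,p}$, respectively. Hence there is an affine function $\lambda$ such that $\sum_ts_t-\lambda(\omega)=\Pi(\omega)$ whenever $o(\omega)=0$.

Choose $\mu_y>0$ with $|\mu_yg_y|\le1$ on $\mathcal F$, and set

$$
h_y=\sum_ts_t-\lambda(\omega)+\Lambda\,o(\omega)+\mu_yg_y(\omega).
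$$

For large $\Lambda$, this is nonnegative on all controls in $\mathcal F$ with $o\ge1$. If $o=0$ and $\Pi\ge1$, it is at least $1+\mu_yg_y\ge0$. On runs it equals $\mu_yg_y\ge0$. By exactness, $h_y\ge0$ on $R$. Apply Lemma 3, restrict to the runs, and rescale the columns. □

## 3 The integral deviation as a memory

### 3.1 The cyclic control and its instructions

**Definition 6** (Cyclic control) A *round* is a block of $M$ intervals on which the relaxed control takes the values $e_1,\dots,e_M$ in this order. For even $r$, the *cyclic control* $\alpha^\circ$ is a sequence of rounds, truncated after $N$ intervals. For odd $r$, the rounds are preceded by $\lfloor M/2\rfloor$ intervals, the $j$-th of which has the value $(e_{2j-1}+e_{2j})/2$.

For even $r$, this control belongs to the class $SI(M,N)$ used in the worst-case analysis of [2].

On the $j$-th preliminary interval, our programs allow only mode $2j-1$. After the preliminary intervals, the *level*

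$$
z_p=\frac r2+\sum_{u\le t}(\omega_{u,p}-\alpha^\circ_{u,p})
$$

of each mode $p\le2\lfloor M/2\rfloor$ is an integer. Condition (Slack) for this mode is equivalent to $0\le z_p\le r$. When the first round starts, $z_{2j-1}+z_{2j}=r$ for all $j\le\lfloor M/2\rfloor$.

We regard $z_p$ as a number of tokens. Activating mode $p'$ at position $p$ of a round passes one token from $p$ to $p'$. Unless stated otherwise, position $p$ allows only mode $p$, which changes no level. A round in which this holds at all positions is *idle*.

There are three instructions. Each occupies one round and is followed by an idle round.

- $\mathrm{move}(p,p')$ allows only $p'$ at position $p$. One token must pass from $p$ to $p'$.
- $\mathrm{opt}(p,p')$ allows $\{p,p'\}$ at position $p$. One token may pass from $p$ to $p'$.
- $\mathrm{flip}$ allows $\{1,2\}$ at positions $1$ and $2$. A run uses the same mode at both positions, so one token must pass between modes $1$ and $2$, in either direction.

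Runs correspond to the executions of an instruction sequence in which all levels stay in $\{0,\dots,r\}$. For $0\le v\le r$ we define three macros.

- $\mathrm{test}(p\le v)$, for $p\ne4$, consists of $r-v$ copies of $\mathrm{move}(4,p)$, followed by $r-v$ copies of $\mathrm{move}(p,4)$.
- $\mathrm{cmove}(p,p')$, for distinct $p,p'\notin\{1,2,4\}$, is the sequence
$$
\mathrm{opt}(1,p'),\ \mathrm{test}(1\le0),\ \mathrm{opt}(p,1),\ \mathrm{flip},\ \mathrm{test}(1\le1),\ \mathrm{test}(2\le1),\ \mathrm{flip}.
$$
- $\mathrm{ctest}(p\le v)$, for $p\ge5$, consists of $r-v$ copies of $\mathrm{cmove}(3,p)$, followed by $r-v$ copies of $\mathrm{cmove}(p,3)$.

We say that the *flag* has the value $f\in\{0,1\}$ if $(z_1,z_2)=(f,1-f)$.

**Lemma 7** *Let $z_4=r$.*

1. *The macro $\mathrm{test}(p\le v)$ can be executed if and only if $z_p\le v$. It restores all levels.*
2. *If the flag is $0$, then $\mathrm{cmove}(p,p')$ can be executed and restores all levels. If the flag is $1$, it has the same executability and effect as $\mathrm{move}(p,p')$.*
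3. *If the flag is $f$ and $z_3=r$, then $\mathrm{ctest}(p\le v)$ can be executed if and only if $f=0$ or $z_p\le v$. It restores all levels.*

*Proof* Mode $p$ can absorb $r-v$ tokens exactly if $z_p\le v$. This proves the first claim.

For the second claim, let the flag be $f$. The first two steps force exactly $f$ tokens to pass from $1$ to $p'$. The third step passes $f'\in\{0,1\}$ tokens from $p$ to $1$, giving $(z_1,z_2)=(f',1-f)$. If this pair is $(0,0)$, the flip is impossible. If it is $(1,1)$, the flip creates a level $2$ and one of the two tests fails. Hence $f'=f$. In that case both tests pass, and the two flips cancel.

The third claim follows from the second by the argument used for the first. □

### 3.2 Reading pairs of letters

For even $b\ge2$, call a vector in $\{0,\dots,r\}^b$ with sum $br/2$ a *letter*, and let $n$ be the number of letters. We identify the letters with $[n]$.

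Let $n_j$ count the vectors in $\{0,\dots,r\}^{b/2}$ with sum $j$. Replacing each entry $v$ in the second half of a letter by $r-v$ shows that $n=\sum_jn_j^2$. The Cauchy–Schwarz inequality gives

$$
q^b\ge n\ge\frac{q^b}{br/2+1}\ge\frac{q^{b-1}}b.\tag{3.1}
$$

**Proposition 8** *There is an absolute constant $\Gamma$ with the following property. Let $k\ge2$, $K\ge1$, $M\ge kb+6$ and $N\ge KN_0$, where $N_0=\Gamma M^3q^{2b+2}$. Then there is a program for $\mathcal F(\alpha^\circ,\theta)$ in which every run determines words $x^1,\dots,x^K\in[n]^k$, such that:*

1. *every $K$-tuple of words is determined by some run;*
2. *for all $\ell\in[K]$, $i<j$ and $a,a'\in[n]$, the indicator of $(x^\ell_i,x^\ell_j)=(a,a')$ equals, on all runs, one fixed entry $\omega_{t,1}$ with $1\in A_t$. Different indicators use different intervals $t$.*

*Proof* Modes $1,\dots,6$ are auxiliary. The next $kb$ modes form $k$ groups of $b$ consecutive modes. All other modes stay idle. Initially, the levels of each group form a letter, and the auxiliary levels sum to $3r$.

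The program starts with at most $3r$ moves that establish

$$
(z_1,\dots,z_6)=(0,1,r,r,r-1,0).\tag{3.2}
$$

It continues with $K$ phases and is idle afterwards.

Phase $\ell$ begins with $r$ copies of $\mathrm{opt}(p,p')$ for each ordered pair of distinct modes in the same group. This preserves the group sums. Each group can reach any letter, by passing tokens directly from modes with a surplus to modes with a deficit. Let $x^\ell_i$ be the letter that group $i$ holds at this point.

The phase then treats the pairs $i<j$ one after another. For each $(a,a')\in[n]^2$ it performs the following *query*.

- (a) Execute $\mathrm{opt}(2,1)$, which may set the flag.
- (b) For each mode $p$ in group $i$ or $j$, execute $\mathrm{ctest}(p\le v)$, where $v$ is the corresponding entry of $a$ or $a'$.
- (c) Execute $\mathrm{cmove}(5,6)$, $\mathrm{opt}(1,2)$ and $\mathrm{test}(1\le0)$. The last two steps clear the flag.

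After the $n^2$ queries of the pair, the phase executes $\mathrm{move}(6,5)$.

By Lemma 7, each query restores the levels of the groups. All letters have the same sum, so a letter that is entrywise at most another one equals it. Thus (b) permits a set flag only in the query $(a,a')=(x_i^\ell,x_j^\ell)$.

The closing $\mathrm{move}(6,5)$ needs a token in mode $6$, so the flag must be set in that query. This is feasible because $z_5=r-1\ge1$, and the closing move restores (3.2). The entry of $\omega$ that records the choice in (a) is therefore the required indicator.

A query has $O(br^2)$ instructions. A phase has $O(kb^2r+k^2n^2br^2)=O(M^2q^{2b+2})$ instructions, each of which takes $2M$ intervals. □

In particular, any sum of functions that each depend on at most two letters of $x^\ell$ agrees on runs with an affine function of $\omega$.

## 4 Size estimates

### 4.1 Exact relaxations

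**Theorem 9** *For every $\varepsilon\in(0,1)$ there are $M_0$ and $\kappa$ such that the following holds for all $\theta\ge1$, $M\ge M_0$ and $N\ge\kappa M^3q^\kappa$. Every exact relaxation of $\mathcal F(\alpha^\circ,\theta)$ has size at least $Nq^{(1-\varepsilon)M}$.*

**Outline of the proof of Theorem 9.** We first bound the nonnegative rank of a matrix whose entries depend on pairs of letters. We then place one copy of this matrix in each phase.

For $x\in[n]^k$ and a tuple $S=(S_1,\dots,S_k)$ of subsets of $[n]$, let $\nu(x,S)=|\{i:x_i\notin S_i\}|$.

**Lemma 10** *For all $n,k\ge1$, the matrix $\big((\nu(x,S)-1)^2\big)_{x,S}$ has nonnegative rank at least $(n/2)^k$.*

*Proof* Call a rectangle *valid* if it contains no pair with $\nu=1$. The supports of the rank-one summands are valid, and they cover all $(n2^{n-1})^k$ pairs with $\nu=0$. It suffices to show that a valid rectangle $X\times Y$ contains at most $2^{nk}$ such pairs. We use induction on $k$, the case $k=0$ being trivial.

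For $T\subseteq[n]$, define

$$
X_T=\{x':(x',a)\in X\text{ for some }a\in T\},\qquad Y_T=\{S':(S',B)\in Y\text{ for some }B\supseteq T\}.
$$

Since $a\in T\subseteq B$, the last coordinate does not contribute to $\nu$. Hence $X_T\times Y_T$ is valid.

Fix $(x',S')$ with $\nu(x',S')=0$. Put $\mathcal A=\{a:(x',a)\in X\}$ and $\mathcal B=\{B:(S',B)\in Y\}$. Validity implies $\mathcal A\subseteq B$ for all $B\in\mathcal B$. The pair $(x',S')$ has $|\mathcal A||\mathcal B|$ extensions in $X\times Y$.

The sets $T=(B\setminus\mathcal A)\cup\{a\}$ with $(a,B)\in\mathcal A\times\mathcal B$ are distinct, because $T\cap\mathcal A=\{a\}$ and $T\cup\mathcal A=B$. Each of them satisfies $(x',S')\in X_T\times Y_T$. So $X\times Y$ has at most as many pairs with $\nu=0$ as the $2^n$ rectangles $X_T\times Y_T$ have in total. By induction, this total is at most $2^n2^{n(k-1)}$. □

*Proof of Theorem 9* By (3.1), we can fix an even $b=b(\varepsilon)$ such that $n\ge3q^{(1-\varepsilon/2)b}$ for all $q\ge3$. Let

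$$
\kappa=\max\{\Gamma,2b+2\},\qquad k=\lfloor(M-8)/b\rfloor,\qquad K=\lfloor N/N_0\rfloor\ge N/(2N_0).
$$

Take the program of Proposition 8. For $\ell\in[K]$ and $S_1,\dots,S_k\subseteq[n-1]$, consider

$$
g_{\ell,S}=\Big(\big|\{i:x_i^\ell\in[n-1]\setminus S_i\}\big|-\mathbf 1[x^\ell_1\ne n]\Big)^2.
$$

This is a nonnegative sum of functions of at most two letters each, so Lemma 5 applies.

For each $\ell'\in[K]$ and $x\in[n-1]^k$, choose a run with $x^{\ell'}=x$ in which all other words are $(n,\dots,n)$. On this run, $g_{\ell,S}$ equals $(\nu(x,S)-1)^2$ if $\ell=\ell'$, and $0$ otherwise. The resulting matrix is block diagonal with $K$ blocks, and the support of each nonnegative rank-one summand lies in one block.

Since $(n-1)/2\ge n/3$, Lemma 10 shows that the size $\rho$ satisfies

$$
\rho+1\ge K\Big(\frac{n-1}2\Big)^k\ge\frac{N\,q^{(1-\varepsilon/2)(M-8-b)}}{2\Gamma M^3q^{2b+2}}.
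$$

For $M\ge M_0(\varepsilon)$ and all $q\ge3$, the right-hand side is at least $2Nq^{(1-\varepsilon)M}$. □

### 4.2 Integrality gap of smaller relaxations

**Theorem 11** *For every $\varepsilon\in(0,1)$ there are $M_0$ and $\kappa$ such that the following holds for all $\theta\ge1$, $M\ge M_0$ and $N\ge(Mq)^\kappa$. For every relaxation $R$ of $\mathcal F(\alpha^\circ,\theta)$ of size at most $q^{(1-\varepsilon)M}$, there are $\beta$ and $c$ with entries in $\{0,1\}$ such that*

$$
\mathrm{OPT}(\beta,c)\ge1\qquad\text{and}\qquad\mathrm{LP}_R(\beta,c)\le q^{-\varepsilon^2M/500}.
$$

**Outline of the proof of Theorem 11.** We color the letters with $k-1$ colors and charge one unit for each pair of letters of equal color. Every word then costs at least one. A linear functional that sees at most $k-1$ letters at a time assigns the cost zero. We show that this functional is almost nonnegative on rectangles, so many rectangles are needed to certify a positive bound.

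Let $k\ge3$, $m=k-1$ and $Z=\mathbb Z/m\mathbb Z$. A *coloring* is a tuple $y=(y_1,\dots,y_k)$ of maps $[n]\to Z$. For $x\in[n]^k$, put $y(x)=(y_i(x_i))_i\in Z^k$. For $\zeta\in Z^k$, let

$$
H(\zeta)=|\{(i,j):i<j,\ \zeta_i=\zeta_j\}|\ge1.
$$

**Proposition 12** *For every $\sigma\in(0,1/3)$ there is $n_0$ such that the following holds for $n\ge n_0$ and $3\le k\le n^{\sigma^2/20}$. Let $\eta=n^{-\sigma^2k/10}$. If the matrix $F(x,y)=H(y(x))-\eta$ has nonnegative rank at most $\rho+1$, then $\rho>n^{(1-3\sigma)k}$.*

We prepare the proof by fixing the parameters

$$
\tau=n^\sigma,\qquad d=(1-\sigma)k,\qquad u=\lceil k\log_2n\rceil,\qquad\gamma=2u/\sqrt\tau.
$$

We choose $n_0$ such that $\gamma\le n^{-\sigma/4}$ and $km\gamma\le1/3$. Unless stated otherwise, $x$ and $y$ are uniform and independent. Then $y(x)$ is uniform on $Z^k$.

Let $\chi_\xi$, $\xi\in Z^k$, be the characters of $Z^k$. Define a linear functional $L$ on functions on $Z^k$ as follows. If $\xi$ has support $S\ne[k]$, then $L(\chi_\xi)$ is the average of $\chi_\xi$ over all injective maps $S\to Z$. If $\xi$ has full support, then $L(\chi_\xi)=0$. This functional is real on real functions.

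A restriction of a uniform injective map is again a uniform injective map. Therefore:

(L1) If $h$ depends only on the coordinates in $S\ne[k]$, then $L(h)$ is the average of $h$ over the injective maps $S\to Z$. In particular, $L(1)=1$ and $L(H)=0$.

Since $|L(\chi_\xi)|\le1$, we also have:

(L2) $|L(h)|\le\sum_\xi|\hat h(\xi)|\le m^k\,\mathbb E|h|$.

For a function $g(x,y)$, let $\mathcal L(g)$ be the value of $L$ at $\zeta\mapsto\mathbb E[g\mid y(x)=\zeta]$. Then $|\mathcal L(g)|\le m^k\,\mathbb E|g|$ and $\mathcal L(F)=-\eta$.

**Lemma 13** *Every rectangle $B=X\times Y$ satisfies*

$$
\mathcal L(\mathbf 1_B)\ge-2m^k\gamma^{\sigma k}\Pr[B]-2m^k(\tau/n)^d.
$$

*Proof* **Step 1: partitioning the rectangle.** Start with $X^*=X$. While $\Pr[X^*]>(\tau/n)^d$, choose an inclusion-maximal set $I\subseteq[k]$ for which some $a\in[n]^I$ satisfies

$$
|\{x\in X^*:x_I=a\}|\ge\tau^{-|I|}|X^*|.
$$

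The empty set qualifies, so $I$ exists. Remove the piece $X'=\{x\in X^*:x_I=a\}$ from $X^*$.

From $n^{-|I|}\ge\tau^{-|I|}\Pr[X^*]$ we get $|I|<d$. Put $J=[k]\setminus I$, so that $|J|>\sigma k$. By maximality of $I$,

$$
\Pr_{x\in X'}[x_S=a']\le\tau^{-|S|}\qquad\text{for all }S\subseteq J,\ a'\in[n]^S.\tag{4.1}
$$

For each piece $X'$, split $Y$ into at most $m^k$ parts $Y'$ according to the value $\zeta^0=(y_i(a_i))_{i\in I}$. Discard $X'\times Y'$ if $\Pr[Y']\le4^{-u}$. Also discard $X^*\times Y$ for the final remainder $X^*$.

Since $m^k4^{-u}\le n^{-k}\le(\tau/n)^d$, the discarded pairs have total probability at most $2(\tau/n)^d$. They contribute at least $-2m^k(\tau/n)^d$ to $\mathcal L(\mathbf 1_B)$. It remains to show that each retained piece $B'=X'\times Y'$ satisfies

$$
\mathcal L(\mathbf 1_{B'})\ge-2m^k\gamma^{\sigma k}\Pr[B'].\tag{4.2}
$$

**Step 2: Fourier coefficients of a piece.** For $\xi$ with support $S\subseteq J$, let $\varphi(\xi)=\mathbb E[\chi_\xi(y(x))\mid B']$. We claim that

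$$
|\varphi(\xi)|\le2\gamma^{|S|}.\tag{4.3}
$$

Put $G(y)=\mathbb E_{x\in X'}\chi_\xi(y(x))$. Jensen's inequality and $\Pr[Y']>4^{-u}$ give

$$
|\varphi(\xi)|\le2\big(\mathbb E_y|G(y)|^{2u}\big)^{1/(2u)}.
$$

Expand $|G|^{2u}$ using independent uniform samples $x^{(1)},\dots,x^{(2u)}\in X'$. For fixed samples, the expectation over $y$ has modulus at most one. It vanishes if, in some coordinate $i\in S$, some letter occurs exactly once.

For each $i\in S$ and $j\in[2u]$, record the least $j'$ with $x_i^{(j')}=x_i^{(j)}$. There are at most $(2u)^{2u|S|}$ patterns of records. If the expectation over $y$ does not vanish, then at least $u|S|$ records have $j'<j$. Exposing the samples in order and using (4.1), each such pattern has probability at most $\tau^{-u|S|}$. Hence $\mathbb E_y|G|^{2u}\le\gamma^{2u|S|}$, which proves (4.3).

**Step 3: evaluating the functional.** Let $h$ be the indicator function of $\zeta_I=\zeta^0$. Fourier inversion on $Z^J$ yields

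$$
\mathcal L(\mathbf 1_{B'})=m^{|I|}\Pr[B']\sum_{\operatorname{supp}\xi\subseteq J}\varphi(\xi)\,L(h\chi_{-\xi}).
$$

The term $\xi=0$ equals $L(h)$, which is nonnegative by (L1).

If $\operatorname{supp}\xi\ne J$, then (L1) gives $|L(h\chi_{-\xi})|\le L(h)$. By (4.3), the terms of this kind with $\xi\ne0$ have total modulus at most

$$
2\big((1+m\gamma)^k-1\big)L(h)\le2(e^{1/3}-1)L(h)\le L(h).
$$

There are at most $m^{|J|}$ terms with $\operatorname{supp}\xi=J$. The function $h$ is an average of characters multiplied by scalars of modulus one, so (L2) gives $|L(h\chi_{-\xi})|\le1$. These terms have total modulus at most $2m^{|J|}\gamma^{|J|}$. Since $|J|>\sigma k$, inequality (4.2) follows. □

*Proof of Proposition 12* Write $F$ as a sum of $\rho+1$ nonnegative matrices $U(x)V(y)$. Each satisfies

$$
U(x)V(y)=\int_0^{\max U}\!\!\int_0^{\max V}\mathbf 1[U(x)>\lambda]\,\mathbf 1[V(y)>\lambda']\,d\lambda'\,d\lambda.
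$$

It is thus a nonnegative combination of rectangles with total weight $\max U\cdot\max V\le\max F\le k^2/2$. We sum Lemma 13 over all these rectangles. Using $\mathcal L(F)=-\eta$ and $\mathbb EF\le k^2/2$, we obtain

$$
\eta\le k^2m^k\Big(\gamma^{\sigma k}+(\rho+1)\,n^{-(1-\sigma)^2k}\Big).
$$

Here $k^2m^k\le k^{2k}\le n^{\sigma^2k/10}$ and $\gamma^{\sigma k}\le n^{-\sigma^2k/4}$.

If $\rho\le n^{(1-3\sigma)k}$, the second term in the parentheses is at most $2n^{-\sigma k}$. Then $\eta\le3n^{-3\sigma^2k/20}$, which means $n^{\sigma^2k/20}\le3$. This contradicts $n^{\sigma^2/20}\ge k\ge3$. □

*Proof of Theorem 11* Let $\sigma=\varepsilon/5$. By (3.1), there is $b_0$ such that $n\ge q^{(1-\sigma)b}$ for all even $b\ge b_0$ and all $q\ge3$. Let $b$ be the least even integer with $b\ge b_0$ and $q^b\ge M^{40/\sigma^2}$, and let $k=\lfloor(M-8)/b\rfloor$.

Minimality of $b$ gives $b=O_\varepsilon(\log M)$ and $N_0\le(Mq)^\kappa$ for some $\kappa=\kappa(\varepsilon)$. For $M\ge M_0(\varepsilon)$, we have

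$$
n\ge n_0,\qquad3\le k\le M\le n^{\sigma^2/20},\qquad n^k\ge q^{(1-\sigma)^2M}.
$$

Consequently, $n^{(1-3\sigma)k}\ge q^{(1-\varepsilon)M}$ and $\eta\le q^{-\sigma^2M/20}=q^{-\varepsilon^2M/500}$.

Take the program of Proposition 8 with $K=1$. For a coloring $y$, let $C_y$ be the penalty $\Pi$ plus the sum of the entries of $\omega$ that indicate $(x_i,x_j)=(a,a')$, taken over all $i<j$ and all $a,a'$ with $y_i(a)=y_j(a')$. This is an objective of (SCARP) with coefficients in $\{0,1\}$.

On a run with word $x$, we have $C_y=H(y(x))\ge1$. On every other feasible control, $C_y\ge\Pi\ge1$. Thus $\mathrm{OPT}\ge1$ for every $y$.

Suppose that $C_y\ge\eta$ on $R$ for all $y$. Apply Lemma 3 to the functions $C_y-\eta$, and select one run for each word. Then $F$ has nonnegative rank at most $\rho+1$, where $\rho\le n^{(1-3\sigma)k}$ is the size of $R$. This contradicts Proposition 12. Hence some $C_y$ has LP value below $\eta$. □

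### 4.3 The constant relaxed control

In [2, Remark 28], the worst case for the graph is attributed to binary relaxed controls of a special structure. A similar lower bound already holds for the simplest fractional control.

**Corollary 14** *Let $\theta\ge2$ be an integer and let $\alpha_{t,p}=1/M$ for all $t$ and $p$. Theorems 9 and 11 hold for $\mathcal F(\alpha,\theta)$ with $2\theta-1$ in place of $q$.*

*Proof* Take the program for $r=2\theta-2$ and increase all mode indices in its instructions by one. Both proofs used $kb+6\le M-2$, so modes $1$ and $M$ stay idle and satisfy (Slack). We continue to measure levels against the cyclic control.

For $1<p<M$, the partial sums of $\alpha^\circ_{t,p}-1/M$ lie in $(-1,1)$ and take both signs during every round. Levels in $\{0,\dots,r\}$ therefore imply (Slack) for $\alpha$. Conversely, (Slack) during an idle round forces the constant integer level of mode $p$ into $\{0,\dots,r\}$.

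Each instruction changes each level at most once and is followed by an idle round. Runs thus correspond to the same executions as before, and both proofs apply unchanged. □

## 5 Minimum down times

A mode has *minimum down time* $D$ if, once switched off, it stays off for at least $D$ intervals or until the end of the horizon (cf. [16]). Such a mode can store information in the time of its last activation, and $\theta$ does not limit this memory.

**Theorem 15** *Let $M\ge9$ and $n\ge2$. There are $N=O(M^3n^3)$, $D=O(Mn)$ and a relaxed control $\alpha$ with the following property. Let $\mathcal F_D$ consist of the controls in $\mathcal F(\alpha,1)$ in which modes $8,\dots,M$ obey the minimum down time $D$. Then every exact relaxation of $\mathcal F_D$ has size at least $(n/2)^{M-7}-1$.*

*For fixed $M\ge11$, the size along this family is $\Omega(N^{(M-7)/3})$, and hence superlinear in $N$.*

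*Proof* Let $k=M-7$. Here $r=2$, and all levels start at $1$. Rounds now cycle through modes $1,\dots,7$ only, which does not affect Lemma 7. We add an instruction $\mathrm{return}(h)$ for $h\in[k]$. It is a single interval with $\alpha_t=e_{7+h}$ and $A_t=\{7\}$.

After establishing (3.2), the program has one *period* for each query $(i,j,a,a')$, in the order used in Proposition 8. The period consists of steps (a) and (c) of that query, with (b) replaced by the following step.

- (b′) For $h=1,\dots,k$, execute $n$ copies of $\mathrm{opt}(7,7+h)$, then $\mathrm{test}(7\le0)$, then $\mathrm{return}(h)$. Call these copies the *slots* $(h,1),\dots,(h,n)$. Immediately before each of the slots $(i,a)$ and $(j,a')$, insert $\mathrm{cmove}(7,6)$ and $\mathrm{cmove}(6,7)$. Immediately after each of these two slots, insert $\mathrm{ctest}(7\le0)$.

The last period of each pair $(i,j)$ ends with $\mathrm{move}(6,5)$. We pad with idle rounds so that all periods have the same length $D+1=O(kn)$ and each slot has the same position in every period. Then $N=O(k^3n^3)$.

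In a run, the token of mode $7$ passes to mode $7+h$ in exactly one slot per period. These are the only activations of mode $7+h$. The down time holds exactly if the number of this slot never decreases from one period to the next.

Let $\psi(\omega)$ be the sum over $h$ of the slot number in the last period minus the slot number in the first. This is a linear function of $\omega$ with nonnegative integer values on runs. If $\psi(\omega)=0$, then each mode $7+h$ uses one fixed slot $x_h$.

When the flag is set, the inserted macros require the token to be in mode $7$ before the slot and absent after it. So on runs with $\psi=0$, the flag can be set only in the query $(a,a')=(x_i,x_j)$. The closing move forces it to be set there. Every $x\in[n]^k$ arises from such a run.

For each $S$ there is thus an affine function of $\omega$ that equals $(\nu(x,S)-1)^2$ on the runs with $\psi=0$. Adding a large multiple of $\psi$ makes it nonnegative on all runs. Lemmas 5 and 10 give $\rho+1\ge(n/2)^k$. For fixed $M$, we have $n=\Omega(N^{1/3})$, which proves the last claim. □

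Without the down times, Proposition 2 solves the same instances with at most $NM^23^{M-1}$ inequalities.

## 6 Conclusion

For many modes and sufficiently long grids, the shortest path formulation of [2] is nearly optimal among linear programs with cost-independent constraints. The least worst-case size of an exact formulation is $Nq^{(1+o(1))M}$. With at most $q^{(1-\varepsilon)M}$ inequalities, the integrality gap for time-dependent costs is exponential in $M$. Mode-specific down times that grow with $N$ can remove the linear dependence on $N$.

These results concern formulations that serve a whole class of objectives. They do not bound the running time of methods that adapt to the given costs, such as branch-and-bound. They also do not settle the case of few modes, including the three-mode benchmark in [2], or the size of semidefinite formulations.
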